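\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=1.2in]{geometry}
\newtheorem{theorem}{Theorem}
\newcommand{\F}{{\cal F}}
\newcommand{\M}{{\cal M}}
\newcommand{\ip}{\mathrm{ip}}

\title{The Exact Minimax Cost of Adapting Known Randomization Probabilities in a Single Time-Series}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suppose that one unit is followed over $N$ time points. At each of them a binary treatment is randomized with a known probability in $[a,b]\subset(0,1)$, which depends on a context and is revised as data accrue. The outcome is bounded, and its law given context and treatment is constant in time. Van der Laan and Malenica estimate the time average of the context-specific mean under treatment by weighting each record with the inverse of its own probability. For i.i.d.\ contexts, the resulting variance can exceed the efficiency bound of the average design by the factor $(a+b)^2/(4ab)$. We determine how much of this loss can be removed. For i.i.d.\ contexts, the smallest factor that can be guaranteed over all adaptive designs is
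\[
\kappa=\frac{(b-a)^2}{ab\,\log^2(b/a)},
\]
so that the arithmetic mean of $a$ and $b$ is replaced by their logarithmic mean. An explicit estimator attains $\kappa$, with a finite-sample guarantee. The matching lower bound holds for all estimators, as $N$ and then the number of context strata grow. It requires that the revisions be driven by side information whose law is not exactly known, but arbitrarily weak feedback from the outcomes suffices. In the same limit we find the exact minimax risk near any finitely supported batch design that revises its strata independently. We also show that if the law of the context may itself react to the past, however slightly, then inverse probability weights are minimax for every fixed batch schedule.
\end{abstract}

\section{Introduction}
\subsection{Motivation}

An experiment on a single unit rarely keeps its treatment probabilities fixed. In the design of van der Laan and Malenica \cite{vm}, a balanced phase is followed by one in which the currently preferred treatment is given with probability up to $1-\epsilon$. The preference in a given context may change several times. All probabilities are known, and \cite{vm} use this to construct a targeted maximum likelihood estimator (TMLE) of the time average of context-specific effects. Their model allows the known treatment mechanism to vary over time, and their discussion describes the TMLE as asymptotically efficient.

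The TMLE weights the record at time $t$ by $1/g_t$, the inverse of the probability in force at that time. Its variance is therefore governed by the time average of $1/g_t$. If the contexts are i.i.d.\ and the schedule is fixed in advance, one can weight every record by the inverse of the time average of $g_t$ instead. This pooled weight reduces the variance by a factor as large as $1/\{4\epsilon(1-\epsilon)\}$. In an adaptive design, however, it depends on decisions taken after the outcome was seen, and the martingale argument that protects the TMLE no longer applies.

This raises the question of how much of the gain from pooling survives adaptation. For i.i.d.\ contexts we give an exact answer. The worst-case loss relative to the pooled variance can be reduced from about $1/(4\epsilon)$ to about $1/\{\epsilon\log^2(1/\epsilon)\}$, and no further. The obstruction has nothing to do with smoothness or with the estimation of nuisance functions. It appears with finitely many contexts and binary outcomes whose means are all close to $1/2$.

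\subsection{Brief review of relevant literature}

The role of the average design in adaptive trials goes back at least to van der Laan \cite{vdl08}. Pooled estimators are efficient for several fixed logging policies \cite{ksu}, for batch experiments with converging probabilities \cite{lo}, and for sequential designs whose average stabilizes \cite{zv}. Li and Simchi-Levi \cite{ls} characterize efficiency in sequential experiments through an average propensity, and Shen et al.\ \cite{shen} obtain efficiency under a directional stability condition. Our results show that the average design bound cannot be attained uniformly once stability is dropped, and they quantify the shortfall.

Predictable weights are a standard remedy for adaptivity. They appear in the decorrelation method of Deshpande et al.\ \cite{desh} and the variance-stabilizing weights of Hadad et al.\ \cite{hadad}. Zhan et al.\ \cite{zhan} use weights that vary with the context. Our estimators belong to this tradition. What is new is the choice of weights and the proof that no estimator of any form does better.

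The closest lower bounds that we know are the following. Khamaru et al.\ \cite{kham} show that adaptive data can inflate the error of a linear regression coefficient by a factor growing with the dimension; see also \cite{lin}. Their designs have no positivity floor, and their bounds identify orders of magnitude. Lee and Ma \cite{lm} bound the local minimax risk of off-policy evaluation up to a constant that depends on how well reference policies cover the design. Chen and Andrews \cite{ca} study optimal inference conditional on the realized assignment probabilities. We are not aware of an earlier exact constant for the problem treated here.

Three ideas come from other fields. The recursion in Section \ref{sec:batch} and its martingale optimality criterion are discrete versions of results on liquidation with random price impact \cite{ajk}. Comparing an online allocation with the best allocation in hindsight is the viewpoint of one-way trading \cite{efkt}. Constructing a signal by prescribing its effect on a posterior is the splitting device of Aumann and Maschler \cite{am}.

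\subsection{Overview of the article}

Section \ref{sec:form} states the estimation problem and defines the estimators. Section \ref{sec:gen} proves a general upper bound and a general lower bound, which the next three sections apply. Section \ref{sec:batch} gives the minimax risk near a given batch design. Section \ref{sec:main} treats arbitrary adaptive designs and contains the main result, Theorem \ref{th:main}. Section \ref{sec:drift} allows the contexts to react to the past. We give numerical values in Section \ref{sec:num} and close with a discussion.

\section{General approach for estimation under time-varying known probabilities}\label{sec:form}

\subsection{Statistical estimation problem}

\noindent{\bf Data:}
We observe $W(0)$ and the time-ordered records $O(t)=(X(t),A(t),Y(t),W(t))$, $t=1,\ldots,N$. Here $X(t)\in{\cal X}$ is a context, $A(t)\in\{0,1\}$ a treatment, $Y(t)\in[0,1]$ an outcome, and $W(t)$ any further information. Let $\F_t$ be the $\sigma$-field generated by the data up to and including $O(t)$. In the notation of \cite{vm}, $X(t)$ is recorded at the end of the previous time point, and is the part of the summary $C_o(t)$ on which the outcome depends.

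\medskip\noindent{\bf Statistical model:}
Fix $0<a<b<1$. We use the following conditions.
\begin{enumerate}
\item[C1.] $P(A(t)=1\mid\F_{t-1},X(t))=g_t(X(t))$, where the function $g_t:{\cal X}\to[a,b]$ is determined by $\F_{t-1}$ and is known to the analyst.
\item[C2.] The law of $Y(t)$ given $\F_{t-1},X(t),A(t)$ depends only on $(X(t),A(t))$, and is the same for all $t$.
\item[C3.] $X(t)$ is independent of $\F_{t-1}$ and has a law $\mu$ that is the same for all $t$.
\end{enumerate}
Conditions C1 and C2 hold throughout. Condition C3 is relaxed in Theorem \ref{th:up} and in Section \ref{sec:drift}. As in \cite{vm}, no stationarity is assumed for $W(t)$, and the design may use it.

\medskip\noindent{\bf Target parameter:}
Let $Q(x)$ and $\sigma^2(x)$ be the mean and variance of $Y(t)$ given $X(t)=x$ and $A(t)=1$. The target is the data-dependent parameter of \cite[Section 4]{vm}. We define it, and the normalized risk of an estimator $\hat\psi$, by
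\[
\bar\Psi_N=\frac1N\sum_{t=1}^NQ(X(t)),\qquad R_N(\hat\psi,P)=N\,E_P(\hat\psi-\bar\Psi_N)^2 .
\]

\noindent{\bf Reference variances:}
Let $\bar g_N(x)=N^{-1}\sum_tg_t(x)$ be the realized average design. Under C3, put
\[
V_N^{\ip}(P)=E\int\sigma^2\,\frac1N\sum_t\frac1{g_t}\,d\mu,\qquad
V_N(P)=E\int\frac{\sigma^2}{\bar g_N}\,d\mu .
\]
The first is the variance of the linear term of the TMLE of \cite{vm} when its initial estimator is consistent. The second is the expected efficiency bound of the average design. Averaging the inequality $g+ab/g\le a+b$ over time gives the classical comparison
\begin{equation}\label{kant}
V_N\le V_N^{\ip}\le\kappa_{\ip}V_N,\qquad \kappa_{\ip}=\frac{(a+b)^2}{4ab}.
\end{equation}
The upper bound is attained when $g_t$ equals $a$ half of the time and $b$ otherwise.

\subsection{Defining the estimators}

Let $H_t:{\cal X}\to[0,c]$ be functions determined by $\F_{t-1}$, where $c$ is a constant. We call these weights \emph{balanced} if, on every sample path,
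\begin{equation}\label{bal}
\sum_{t=1}^Ng_t(x)H_t(x)=N\quad\text{for all }x\in{\cal X}.
\end{equation}
Given a fixed initial guess $\bar Q:{\cal X}\to[0,1]$, define
\[
\hat\psi_H=\frac1N\sum_{t=1}^N\Big[\bar Q(X(t))+A(t)H_t(X(t))\{Y(t)-\bar Q(X(t))\}\Big].
\]
The inverse probability weights $H_t=1/g_t$ are balanced. The pooled weights $1/\bar g_N$ satisfy (\ref{bal}), but in general they are not determined by the past. We write $f=Q-\bar Q$ and $v=\sigma^2+f^2$. The choice $\bar Q=1/2$ gives $v\le1/4$.

\section{General upper and lower bounds}\label{sec:gen}

\subsection{Analysis of the estimators}

For dependent contexts we use the following weaker form of C3.
\begin{enumerate}
\item[C3$'$.] For some integer $\tau\ge1$ and some $\phi\ge0$, the functions $g_t$ and $H_t$ are determined by $\F_{t-\tau}$, and the law of $X(t)$ given $\F_{t-\tau}$ is almost surely within total variation distance $\phi$ of $\mu$. Here $\F_s=\F_0$ for $s<0$.
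\end{enumerate}

\begin{theorem}[Risk of balanced weights]\label{th:up}
Assume C1 and C2, let the weights be balanced, and put ${\cal V}(H)=E\int v\,N^{-1}\sum_tg_tH_t^2\,d\mu$.
\begin{enumerate}
\item[(i)] Under C3, $R_N(\hat\psi_H,P)\le{\cal V}(H)$.
\item[(ii)] Under C3$'$, with a constant $C$ depending only on $c$,
\[
R_N(\hat\psi_H,P)^{1/2}\le\{{\cal V}(H)+C\phi\}^{1/2}+C\Big\{\tau\Big(\int f^2d\mu+\phi\Big)\Big\}^{1/2}+CN^{1/2}\phi .
\]
\item[(iii)] For $H_t=1/g_t$ and any context process, $R_N(\hat\psi_H,P)\le N^{-1}\sum_tE\{(v/g_t)(X(t))\}$.
\end{enumerate}
\end{theorem}

\begin{proof}
Evaluating all functions at $X(t)$, we have $N(\hat\psi_H-\bar\Psi_N)=\sum_t\xi_t$ with $\xi_t=A(t)H_t\{Y(t)-\bar Q\}-f$.

Under C3, $E(\xi_t\mid\F_{t-1})=\int(g_tH_t-1)f\,d\mu$. By (\ref{bal}), these conditional means sum to zero on every path. Hence $\sum_t\xi_t$ equals a sum of martingale differences, and its second moment is at most
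\[
\sum_tE\xi_t^2=E\int\sum_t(g_tH_t^2v-2g_tH_tf^2+f^2)\,d\mu=N{\cal V}(H)-N\int f^2d\mu .
\]
This proves (i).

Next write $\xi_t=\zeta_t+d_t$, where $d_t=\{(g_tH_t-1)f\}(X(t))$. The $\zeta_t$ are martingale differences, and $E\zeta_t^2\le E\{(g_tH_t^2v)(X(t))\}$. If $H_t=1/g_t$ then $d_t=0$, which proves (iii).

Under C3$'$ we obtain $\sum_tE\zeta_t^2\le N\{{\cal V}(H)+C\phi\}$. By (\ref{bal}), $|\sum_tE(d_t\mid\F_{t-\tau})|\le CN\phi$. The terms $d_t-E(d_t\mid\F_{t-\tau})$ split into $\tau$ martingale difference sequences, according to the value of $t$ modulo $\tau$. Their sum therefore has second moment at most $\tau\sum_tEd_t^2\le C\tau N(\int f^2d\mu+\phi)$. The triangle inequality in $L^2$ gives (ii).
\end{proof}

In case (i) the error is an average of bounded martingale differences. It is asymptotically normal whenever the average of their conditional variances converges in probability to a positive constant, which is the kind of condition imposed in \cite{vm}. The risk bounds do not need this.

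\subsection{A lower bound under weak feedback}\label{sec:low}

A \emph{reference design} is a finite rooted tree whose leaves all have depth $n$, with transition probabilities $\Pi(z'\mid z)>0$ from each node to its children. Every node other than the root carries a treatment probability $\gamma(z)\in[a,b]$ and an indicator $r(z)\in\{0,1\}$, which records whether a stratum at that node is visited. We write $z_0,\ldots,z_n$ for the random path from the root, and $E_\Pi$ for expectation over it.

For $p\in[0,1]$ and $k\ge1$, let $\M_N(\Pi,p,k)$ consist of the distributions that satisfy C2 and have the following form.
\begin{enumerate}
\item Time is divided into $n$ consecutive batches, whose lengths $N_\ell$ differ by at most one. Each stratum $x\in\{1,\ldots,k\}$ has a current node $z^x$, which starts at the root.
\item Just before each batch, every $z^x$ moves to one of its children. Given the past, these moves are independent across strata, and a move from $z$ to $z'$ has probability between $(1-p)\Pi(z'\mid z)$ and $(1+p)\Pi(z'\mid z)$. Within these limits the probabilities may depend on the past in any way.
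\item At time $t$, a stratum $X'(t)$ is drawn uniformly and independently of the past. We set $X(t)=X'(t)$ if the node of this stratum has $r=1$, and $X(t)=0$ otherwise.
\item The design is $g_t(x)=\gamma(z^x)$ for $x\ge1$, and $g_t(0)$ is a given number in $[a,b]$ for each batch. The variables $W$ record the nodes and $X'$.
\end{enumerate}
The number $p$ measures the strength of feedback. When $p=0$, the paths do not react to the data at all. When $r\equiv1$, condition C3 holds with $\mu$ uniform on $\{1,\ldots,k\}$.

\begin{theorem}[Lower bound from a martingale]\label{th:low}
Let $h$ be a real function of the nodes such that $h(z_0),\ldots,h(z_n)$ is a martingale under $\Pi$. Put
\[
\alpha=E_\Pi\frac1n\sum_{\ell=1}^n(rh)(z_\ell),\qquad
\beta=E_\Pi\frac1n\sum_{\ell=1}^n(r\gamma h^2)(z_\ell),
\]
and assume $\beta>0$. Then, for every $p\in(0,1]$,
\[
\liminf_{k\to\infty}\liminf_{N\to\infty}\ \inf_{\hat\psi}\sup_{P\in\M_N(\Pi,p,k)}R_N(\hat\psi,P)\ \ge\ \frac{\alpha^2}{4\beta}.
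\]
The infimum is over all estimators, which may depend on $\Pi$, $p$ and $k$. The bound remains true if the supremum is restricted to distributions with $Y(t)$ binary, $Y(t)=0$ whenever $A(t)=0$, and $\max_x|Q(x)-1/2|\le N^{-1/3}$.
\end{theorem}

The idea is to let the moves of a stratum reveal its mean gradually. Later moves would then ordinarily be informative about earlier outcomes, and pooling would exploit this. A small amount of feedback cancels that information.

\begin{proof}
Fix $M>0$. Put $h^*=1+\max|h|$, and choose $B>h^*$ so large that $(B+h^*)/(B-h^*)\le1+p$. For $|\theta|\le M$ let $\eta=\theta/\sqrt N$, and take $N$ large enough that $MB/\sqrt N\le\min(1/4,N^{-1/3})$. Constants $C$ may depend on the tree, $h$, $B$ and $M$, but not on $k$, $N$ or $\theta$. In all laws below, $Y(t)=0$ when $A(t)=0$, and a treated outcome at $X(t)=0$ is Bernoulli$(1/2)$.

\medskip\noindent{\bf Step 1: an auxiliary law.}
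We define a law $\bar P_\theta$ of the data, together with numbers $m_x\in(-B,B)$ that are functions of the past and start at $h(z_0)$. The variables $X'(t)$, $X(t)$ and $A(t)$ are generated as in the model. The remaining rules are as follows.
\begin{itemize}
\item Nodes move according to $\Pi$, independently of each other and of the past. When $z^x$ moves from $z$ to $z'$, we add $h(z')-h(z)$ to $m_x$ if $|m_x-h(z)|\le1$. Otherwise we leave $m_x$ unchanged.
\item When $X(t)=x\ge1$ and $A(t)=1$, the sign $S=2Y(t)-1$ equals $s\in\{-1,1\}$ with probability $(1+2\eta sm_x)/2$. We then replace $m_x$ by
\[
m_x'=\frac{m_x+2\eta SB^2}{1+2\eta Sm_x}.
\]
\end{itemize}
For $u=\pm1$, direct multiplication gives
\begin{equation}\label{bayes}
(1+2\eta Sm_x)(1+um_x'/B)=(1+2\eta SBu)(1+um_x/B).
\end{equation}
Thus an outcome update keeps $m_x$ in $(-B,B)$. A move that changes $m_x$ starts and ends in $[-h^*,h^*]$. Both kinds of update have conditional mean zero.

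\medskip\noindent{\bf Step 2: $\bar P_\theta$ is a mixture of members of the model.}
For $u\in\{-1,1\}^k$, consider the process
\[
Z_u=\prod_{x=1}^k\frac{1+u_xm_x/B}{1+u_xh(z_0)/B}.
\]
It is a positive $\bar P_\theta$-martingale with initial value one, because the $m_x$ are updated either one at a time or conditionally independently. Let $P_{\theta,u}$ have density equal to the final value of $Z_u$ with respect to $\bar P_\theta$. The conditional probability of each step under $P_{\theta,u}$ is its probability under $\bar P_\theta$, multiplied by the ratio of the new to the old value of $Z_u$. This has three consequences.
\begin{itemize}
\item The conditional laws of $X'(t)$ and $A(t)$ are unchanged.
\item By (\ref{bayes}), a treated outcome in stratum $x$ is Bernoulli with mean $Q(x)=1/2+\eta Bu_x$, whatever the past.
\item Moves remain conditionally independent. Each probability $\Pi(z'\mid z)$ is multiplied by a factor between $(1+p)^{-1}$ and $1+p$.
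\end{itemize}
Hence $P_{\theta,u}$ belongs to $\M_N(\Pi,p,k)$ and satisfies the restrictions in the theorem.

Now give the $u_x$ independent priors with mean $h(z_0)/B$. The prior probability of $u$, multiplied by $Z_u$, is $\prod_x(1+u_xm_x/B)/2$, which sums to one over $u$. Therefore the mixture of the $P_{\theta,u}$ is exactly $\bar P_\theta$. Moreover, given the data up to any time, the $u_x$ are independent and $Bu_x$ has mean $m_x$.

\medskip\noindent{\bf Step 3: comparison with a smooth family.}
Let $D_x$ be the running sum of the outcome updates of $m_x$. It is a $\bar P_\theta$-martingale with increments bounded by $4|\eta|B^2$, and the expected number of its updates is at most $N/k$. So $ED_x^2\le C/k$ at all times. Kolmogorov's maximal inequality shows that $|D_x|$ ever exceeds one with probability at most $C/k$. Outside this event, $m_x-h(z^x)=D_x$ at all times. Since $|m_x-h(z^x)|\le2B$ always,
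\begin{equation}\label{close}
E\{m_x-h(z^x)\}^2\le C/k\quad\text{at all times.}
\end{equation}

Let $\tilde P_\theta$ be defined like $\bar P_\theta$, except that a treated outcome in stratum $x$ has mean $1/2+\eta h(z^x)$. All outcome means for treated records lie in $[1/4,3/4]$ under both laws. On this range the Kullback--Leibler divergence between Bernoulli laws is at most $16/3$ times the squared difference of their means. The chain rule, the uniform draw of $X'(t)$ and (\ref{close}) give
\[
\mathrm{KL}(\bar P_\theta\,\|\,\tilde P_\theta)\le\tfrac{16}3N\eta^2\,C/k .
\]
By Pinsker's inequality, the total variation distance between the two laws is at most $Ck^{-1/2}$.

\medskip\noindent{\bf Step 4: the target.}
Let $z^x_\ell$ be the node of stratum $x$ during batch $\ell$, and let $\ell(t)$ be the batch containing $t$. Under $P_{\theta,u}$,
\[
\sqrt N(\bar\Psi_N-1/2)=\theta\,\frac1N\sum_tr\big(z^{X'(t)}_{\ell(t)}\big)Bu_{X'(t)} .
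\]
We work under the joint law of $u$ and the data. Since $X'(t)$ is uniform given $u$ and the past, the last average is within $BN^{-1/2}$ in $L^2$ of
\[
\sum_\ell\frac{N_\ell}N\,\frac1k\sum_xr(z_\ell^x)Bu_x .
\]
In the $\ell$th term, replace $Bu_x$ by the value of $m_x$ just after the moves for batch $\ell$. By the conditional independence in Step 2, this costs at most $Bk^{-1/2}$ in $L^2$. Replacing that value by $h(z_\ell^x)$ costs at most $Ck^{-1/2}$, by (\ref{close}). Finally, the $k$ paths are i.i.d.\ with law $\Pi$ under $\bar P_\theta$. We conclude that
\begin{equation}\label{target}
\big\|\sqrt N(\bar\Psi_N-1/2)-\alpha\theta\big\|_2\le C(k^{-1/2}+N^{-1/2}).
\end{equation}

\medskip\noindent{\bf Step 5: the information bound.}
Under $\tilde P_\theta$, the joint law of the paths, contexts and treatments does not involve $\theta$. A treated record in stratum $x$ contributes $h(z^x)^2/[N\{1/4-\eta^2h(z^x)^2\}]$ to the Fisher information. The total information is thus $I(\theta)=4\beta+o(1)$ as $N\to\infty$, uniformly in $|\theta|\le M$.

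Give $\theta$ the prior density $M^{-1}\cos^2\{\pi\theta/(2M)\}$ on $[-M,M]$. The van Trees inequality \cite{gl}, which applies to this smooth family on a finite sample space, states that every statistic $T$ satisfies
\[
E\,E_{\tilde P_\theta}(T-\alpha\theta)^2\ge\frac{\alpha^2}{EI(\theta)+\pi^2/M^2},
\]
where $E$ averages over the prior.

Take for $T$ the value of $\sqrt N(\hat\psi-1/2)$ truncated to $[-|\alpha|M,|\alpha|M]$. Truncation does not increase the distance to $\alpha\theta$, and it makes the loss bounded. By Step 3, we may then replace $\tilde P_\theta$ by $\bar P_\theta$ at a cost of $Ck^{-1/2}$. The maximal risk is at least the prior average of the risk, so (\ref{target}) yields
\[
\sup_{\theta,u}R_N(\hat\psi,P_{\theta,u})^{1/2}\ge
\Big(\frac{\alpha^2}{4\beta+o(1)+\pi^2/M^2}-\frac C{\sqrt k}\Big)_+^{1/2}-C(k^{-1/2}+N^{-1/2}).
\]
Let $N$, $k$ and $M$ tend to infinity in this order.
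\end{proof}

\paragraph{Remark:}
The distributions $P_{\theta,u}$ have the form assumed in \cite{vm}. Each $m_x$ is a function of the node $z^x$ and of the numbers of treated successes and failures of stratum $x$ in each batch. Together with the current draw of the stratum, these quantities form a summary of the past whose dimension does not depend on $N$. The treatment probability is a known function of this summary.

\section{Batch designs with an approximately known law}\label{sec:batch}

In this section the reference design is given, and we find the exact minimax risk in its neighborhood.

\subsection{Statistical formulation}

Let $\Pi$ be the law of a vector $(\gamma_1,\ldots,\gamma_n)$ with finite support in $[a,b]^n$, and let $\bar\gamma=n^{-1}\sum_\ell\gamma_\ell$. We regard $\Pi$ as a reference design whose nodes are the initial segments of this vector, with $r\equiv1$. Define, backwards in time,
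\[
F_n=0,\qquad
\frac1{F_{\ell-1}}=E_\Pi\Big(\frac1{\gamma_\ell+F_\ell}\,\Big|\,\gamma_1,\ldots,\gamma_{\ell-1}\Big),\qquad
g^\flat=\frac{F_0}n .
\]
Thus $F_\ell$ is a forecast of $\gamma_{\ell+1}+\cdots+\gamma_n$, made with harmonic means. The number $g^\flat$ will take the place of the average design.

\subsection{Defining the estimator}

Starting from $U_0=n$, put
\[
h_\ell=\frac{U_{\ell-1}}{\gamma_\ell+F_\ell},\qquad U_\ell=U_{\ell-1}-\gamma_\ell h_\ell=h_\ell F_\ell .
\]
Since $U_n=0$, we have $\sum_\ell\gamma_\ell h_\ell=n$. For $t$ in batch $\ell$, let $H_t(x)$ be $N/(nN_\ell)$ times the value of $h_\ell$ on the path of stratum $x$. These weights are balanced. We use them with $\bar Q=1/2$.

\subsection{Analysis of the estimator}

\begin{theorem}[Minimax risk near a batch design]\label{th:batch}
Let $R^*_{N,k}(p)=\inf_{\hat\psi}\sup_{P\in\M_N(\Pi,p,k)}R_N(\hat\psi,P)$. For every $p\in(0,1]$,
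\[
\frac1{4g^\flat}\le\liminf_{k}\liminf_{N}R^*_{N,k}(p)\le\limsup_{k}\limsup_{N}R^*_{N,k}(p)\le\frac{(1+p)^n}{4g^\flat},
\]
whereas $\limsup_NR^*_{N,k}(0)\le E_\Pi(1/\bar\gamma)/4$ for every $k$. Furthermore,
\begin{equation}\label{sand}
E_\Pi\frac1{\bar\gamma}\ \le\ \frac1{g^\flat}\ \le\ E_\Pi\frac1n\sum_\ell\frac1{\gamma_\ell}.
\end{equation}
The first inequality in (\ref{sand}) is an equality if and only if $\bar\gamma$ is a function of $\gamma_1$. The second is an equality if and only if $1/\gamma_1,\ldots,1/\gamma_n$ is a martingale.
\end{theorem}

\begin{proof}
For $1\le\ell<n$, the conditional mean of $h_{\ell+1}$ is $U_\ell/F_\ell=h_\ell$. So $h_\ell$ is a martingale, with initial value $h_0=1/g^\flat$. For any adapted $h'$ with $\sum_\ell\gamma_\ell h_\ell'=n$, it follows that
\begin{equation}\label{orth}
E_\Pi\sum_\ell\gamma_\ell h_\ell'h_\ell=E_\Pi\Big(h_n\sum_\ell\gamma_\ell h_\ell'\Big)=nh_0 .
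\end{equation}
Taking $h'=h$ shows that $\alpha=\beta=1/g^\flat$, and Theorem \ref{th:low} gives the lower bound.

In the model, the law of each stratum's path is at most $(1+p)^n\Pi$. Theorem \ref{th:up}(i), with $v\le1/4$, gives the upper bound. When $p=0$, all paths can be generated in advance. Conditionally on them, the weights $1/\bar g_N$ are deterministic and balanced, and Theorem \ref{th:up}(i) applies again.

By (\ref{orth}),
\[
E_\Pi\sum_\ell\gamma_\ell h_\ell'^2=\frac n{g^\flat}+E_\Pi\sum_\ell\gamma_\ell(h_\ell'-h_\ell)^2 .
\]
Hence $h$ is the unique minimizer of the left side among adapted sequences with $\sum_\ell\gamma_\ell h'_\ell=n$. The same argument shows that any martingale satisfying this constraint is the minimizer. The choice $h_\ell'=1/\gamma_\ell$ gives the second inequality in (\ref{sand}) and its equality case.

For the first inequality, note that on every path
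\[
\frac1n\sum_\ell\gamma_\ell h_\ell^2=\frac1{\bar\gamma}+\frac1n\sum_\ell\gamma_\ell\Big(h_\ell-\frac1{\bar\gamma}\Big)^2 .
\]
Equality forces $h_1=1/\bar\gamma$, so that $\bar\gamma$ is a function of $\gamma_1$. Conversely, in that case $h'_\ell=1/\bar\gamma$ is adapted and satisfies the constraint, which gives equality.
\end{proof}

Unless the first batch determines the average design, the limiting minimax risk is therefore discontinuous at $p=0$. The theorem also says when the weights of \cite{vm} are optimal as $p\to0$: exactly when the inverse probabilities form a martingale.

\section{Arbitrary adaptive designs}\label{sec:main}

We now drop all knowledge of how the design evolves, apart from the limits $a$ and $b$. Put
\[
\Lambda=\log(b/a),\qquad L=\frac{b-a}\Lambda,\qquad \kappa=\frac{L^2}{ab}.
\]
The logarithmic mean $L$ lies strictly between $\sqrt{ab}$ and $(a+b)/2$, so $1<\kappa<\kappa_{\ip}$.

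\subsection{Defining the estimator}

Fix a context $x$ and suppress it from the notation. After time $t$, the final sum $\sum_{s\le N}g_s$ is known to lie between
\[
I_t=\sum_{s\le t}g_s+(N-t)a\qquad\text{and}\qquad J_t=\sum_{s\le t}g_s+(N-t)b .
\]
The quantity $\log(J_t/I_t)$ decreases from $\Lambda$ to zero. We give each record a share of the total weight proportional to the decrease at that time:
\begin{equation}\label{logw}
H_t=\frac N{\Lambda g_t}\Big(\log\frac{I_t}{I_{t-1}}+\log\frac{J_{t-1}}{J_t}\Big).
\end{equation}
These weights depend only on $g_1(x),\ldots,g_t(x)$. They are balanced because the sum in (\ref{bal}) telescopes. From $\log(1+y)\le y$ and $I_t,J_t\ge Na$ we also have $0\le H_t\le L/a^2$.

\subsection{Analysis of the estimator}

\begin{theorem}[Finite-sample guarantee]\label{th:log}
For every $N$ and every sequence $g_1,\ldots,g_N\in[a,b]$, the weights (\ref{logw}) satisfy $N^{-1}\sum_tg_tH_t^2\le\kappa/\bar g_N$. Consequently, under C1--C3, for any context space and any initial guess $\bar Q$,
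\[
R_N(\hat\psi_H,P)\le\kappa\,E\int\frac{\sigma^2+(Q-\bar Q)^2}{\bar g_N}\,d\mu .
\]
Under C3$'$, the right side may replace ${\cal V}(H)$ in Theorem \ref{th:up}(ii).
\end{theorem}

\begin{proof}
We have $I_t-I_{t-1}=g_t-a$ and $J_{t-1}-J_t=b-g_t$. The inequality $\log y\le(y-1)/\sqrt y$ for $y\ge1$ gives
\[
\frac{\Lambda g_tH_t}N\le\frac{g_t-a}{\sqrt{I_tI_{t-1}}}+\frac{b-g_t}{\sqrt{J_tJ_{t-1}}}.
\]
Note that $(g_t-a)b+(b-g_t)a=(b-a)g_t$. By the Cauchy--Schwarz inequality,
\[
\Big(\frac{\Lambda g_tH_t}N\Big)^2\le(b-a)g_t\Big\{\frac1b\Big(\frac1{I_{t-1}}-\frac1{I_t}\Big)+\frac1a\Big(\frac1{J_t}-\frac1{J_{t-1}}\Big)\Big\}.
\]
Divide by $g_t$ and sum over $t$, using $I_0=Na$, $J_0=Nb$ and $I_N=J_N=N\bar g_N$. The terms containing $I_0$ and $J_0$ cancel, and we are left with
\[
\frac{\Lambda^2}{N^2}\sum_tg_tH_t^2\le\frac{b-a}{N\bar g_N}\Big(\frac1a-\frac1b\Big).
\]
This is the first assertion. The others follow from Theorem \ref{th:up}.
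\end{proof}

Let $\M_{N,k}$ be the model defined by C1--C3 with ${\cal X}=\{1,\ldots,k\}$ and $\min_x\sigma^2(x)\ge1/5$. The last restriction only serves to keep the denominator below away from zero. Define
\[
\rho_{N,k}=\inf_{\hat\psi}\sup_{P\in\M_{N,k}}\frac{R_N(\hat\psi,P)}{V_N(P)},
\]
where the infimum is over all estimators.

\begin{theorem}[Exact cost of adaptation]\label{th:main}
For every $k$, $\limsup_N\rho_{N,k}\le\kappa$. Moreover,
\[
\lim_{k\to\infty}\liminf_{N\to\infty}\rho_{N,k}=\kappa=\frac{(b-a)^2}{ab\log^2(b/a)}.
\]
\end{theorem}

\begin{proof}
{\bf Upper bound.}
Let $n_0=\lceil N^{1/4}\rceil$. Let $\bar Q(x)$ be the average of $A(t)Y(t)/g_t(x)$ over the times $t\le n_0$ with $X(t)=x$, truncated to $[0,1]$. If there are no such times, let $\bar Q(x)=1/2$.

Condition on $X(1),\ldots,X(n_0)$. By C3, the averaged terms minus $Q(x)$ remain martingale differences, with second moments at most $1/a$. If $n_x$ is their number, the conditional mean of $f(x)^2$ is at most $2/\{a(n_x+1)\}$. Since $n_x$ is binomial, $\mu(x)E(n_x+1)^{-1}\le1/n_0$. Hence $E\int f^2d\mu\le2k/(an_0)$.

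Apply Theorem \ref{th:log} to the remaining records, conditionally on $\F_{n_0}$. Omitting the first $n_0$ records changes $\bar\Psi_N$ and $\bar g_N$ by at most $n_0/N=o(N^{-1/2})$. Therefore $R_N\le\kappa V_N+o(1)$ uniformly over $\M_{N,k}$. As $V_N\ge1/5$, the first assertion follows.

\medskip\noindent{\bf Lower bound.}
We construct a reference design with $n$ batches, $r\equiv1$ and $\gamma_\ell\in\{a,b\}$. Put $\Delta=(b-a)/n$. If $i$ of the first $\ell$ probabilities equal $b$ and $j=\ell-i$ of them equal $a$, let
\[
I^{(\ell)}=a+i\Delta,\qquad J^{(\ell)}=b-j\Delta .
\]
Both lie in $[a,b]$, and $I^{(n)}=J^{(n)}=\bar\gamma$. Define
\[
h_0=\frac1{ab},\qquad
h_\ell=\begin{cases}1/(bI^{(\ell)})&\text{if }\gamma_\ell=b,\\ 1/(aJ^{(\ell)})&\text{if }\gamma_\ell=a.\end{cases}
\]
Since $bI^{(\ell)}\ge ab\ge aJ^{(\ell)}$, for every $\ell<n$ we have
\[
\frac1{b(I^{(\ell)}+\Delta)}<\frac1{bI^{(\ell)}}\le h_\ell\le\frac1{aJ^{(\ell)}}<\frac1{a(J^{(\ell)}-\Delta)} .
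\]
The outer terms are the two possible values of $h_{\ell+1}$. There are thus unique positive transition probabilities $\Pi$ under which $h_\ell$ is a martingale.

The batches with $\gamma_\ell=b$ carry $I^{(\ell)}$ from $a$ up to $\bar\gamma$ in steps of size $\Delta$. The other batches carry $J^{(\ell)}$ from $b$ down to $\bar\gamma$ in steps of the same size. Comparing sums with integrals, we find that uniformly over paths
\begin{align}
\frac1n\sum_\ell\gamma_\ell h_\ell&=\frac1{b-a}\Big(\int_a^{\bar\gamma}\frac{dy}y+\int_{\bar\gamma}^b\frac{dy}y\Big)+O(n^{-1})=\frac1L+O(n^{-1}),\label{s1}\\
\frac1n\sum_\ell\gamma_\ell h_\ell^2&=\frac1{b-a}\Big(\int_a^{\bar\gamma}\frac{dy}{by^2}+\int_{\bar\gamma}^b\frac{dy}{ay^2}\Big)+O(n^{-1})=\frac1{ab\,\bar\gamma}+O(n^{-1}).\label{s2}
\end{align}
The martingale property and (\ref{s1}) give
\[
\alpha=\frac1{ab},\qquad
\beta=E_\Pi\Big(h_n\,\frac1n\sum_\ell\gamma_\ell h_\ell\Big)=\frac1{abL}+O(n^{-1}).
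\]
Taking expectations in (\ref{s2}) then gives $E_\Pi(1/\bar\gamma)=1/L+O(n^{-1})$.

For large $N$, the restricted distributions of Theorem \ref{th:low} belong to $\M_{N,k}$. Each of them satisfies $V_N(P)\le(1+p)^nE_\Pi(1/\bar\gamma)/4+o(1)$, uniformly. Hence, for every $n$ and every $p\in(0,1]$,
\[
\liminf_k\liminf_N\rho_{N,k}\ge\frac{\alpha^2/\beta}{(1+p)^nE_\Pi(1/\bar\gamma)}=\frac{L^2/(ab)+O(n^{-1})}{(1+p)^n}.
\]
Let $p\to0$ and then $n\to\infty$.
\end{proof}

\paragraph{Remark (smoothness):}
Place the $k$ strata at distinct points of $[0,1]^d$, and interpolate $Q-1/2$ with fixed smooth bumps. The functions used in the lower bound then converge to the constant $1/2$ in every H\"older norm and in sectional variation norm. So, when $\mu$ is unrestricted, neither smoothness of $Q$ nor the variation bound used in \cite{vm} lowers the constant.

\paragraph{Remark (treatment effects):}
Let $[a,b]=[\epsilon,1-\epsilon]$, and consider the time average of the context-specific difference between treatment and control. Use (\ref{logw}) in each arm, with $1-g_t$ for the control arm, and take the difference of the two estimators. With subscripts denoting arms, the calculation in Theorem \ref{th:up}(i) bounds the risk by
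\[
\kappa\,E\int\Big(\frac{v_1}{\bar g_N}+\frac{v_0}{1-\bar g_N}\Big)d\mu-\int(f_1-f_0)^2d\mu .
\]
In the lower bound the control outcomes are zero, so the difference equals $\bar\Psi_N$ and the control arm contributes no variance. If control variances are unrestricted, $\kappa$ is therefore also the exact constant for the treatment effect.

\section{Contexts that react to the past}\label{sec:drift}

The improvements above use the stability of the context distribution. The model of \cite{vm} assumes no such stability. We now show that in that generality their weights cannot be improved, even when the treatment schedule is fixed in advance.

Fix $\gamma_1,\ldots,\gamma_n\in[a,b]$, and let $g_t\equiv\gamma_\ell$ in batch $\ell$. Let ${\cal D}_N(\delta,k)$ be the model on ${\cal X}=\{0,\ldots,k\}$ defined by C1, C2 and one further condition. For every $t$, the expected total variation distance between the law of $X(t)$ given $\F_{t-1}$ and the uniform law on $\{1,\ldots,k\}$ is at most $\delta$. For $\delta=0$, pooling gives a risk of at most $1/(4\bar\gamma)+o(1)$.

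\begin{theorem}[Minimaxity of inverse probability weights]\label{th:drift}
For every $\delta>0$,
\[
\lim_{k\to\infty}\liminf_{N\to\infty}\ \inf_{\hat\psi}\sup_{P\in{\cal D}_N(\delta,k)}R_N(\hat\psi,P)=\frac1{4n}\sum_{\ell=1}^n\frac1{\gamma_\ell}.
\]
The bound is attained by $H_t=1/g_t$ with $\bar Q=1/2$, whatever the context process.
\end{theorem}

\begin{proof}
Attainment is Theorem \ref{th:up}(iii). For the lower bound, fix $0<\lambda<\min\{1,\delta/(2n)\}$. Consider the reference design in which a stratum is visited in the first batch. Before each later batch it is retired, meaning that $r=0$ from then on, with probability $\lambda$. All nodes of depth $\ell$ carry the probability $\gamma_\ell$, and we set $g_t(0)=\gamma_\ell$ in batch $\ell$.

Let $h=1/\gamma_1$ at the root, and $h=1/\gamma_\ell$ at the visited node of depth $\ell$. If retirement occurs after batch $\ell$, let
\[
h=\frac1\lambda\Big(\frac1{\gamma_\ell}-\frac{1-\lambda}{\gamma_{\ell+1}}\Big)
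\]
at all later nodes. This makes $h$ a martingale, and
\[
\alpha=\beta=\frac1n\sum_\ell\frac{(1-\lambda)^{\ell-1}}{\gamma_\ell}.
\]
In $\M_N(\Pi,1,k)$, the total variation distance in the definition of ${\cal D}_N(\delta,k)$ equals the fraction of retired strata. Its expectation is at most $2n\lambda<\delta$, so $\M_N(\Pi,1,k)\subset{\cal D}_N(\delta,k)$. Apply Theorem \ref{th:low} and let $\lambda\to0$.
\end{proof}

\section{Numerical values}\label{sec:num}

Table \ref{tab} evaluates the two worst-case factors for probabilities in $[\epsilon,1-\epsilon]$. The simulations of \cite{vm} use $\epsilon=0.1$.

\begin{table}[h]\centering
\begin{tabular}{lrrrr}\toprule
$\epsilon$ & 0.1 & 0.05 & 0.01 & 0.001\\ \midrule
Inverse probability weights, $\kappa_{\ip}$ & 2.78 & 5.26 & 25.25 & 250.25\\
Best possible, $\kappa$ & 1.47 & 1.97 & 4.59 & 20.90\\ \bottomrule
\end{tabular}
\caption{Worst-case ratio of the risk to the average design bound for i.i.d.\ contexts, computed from (\ref{kant}) and Theorem \ref{th:main}.}\label{tab}
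\end{table}

To illustrate Theorem \ref{th:batch}, take a balanced first batch, followed by an equally long batch in which each stratum receives probability $0.1$ or $0.9$ with equal chance. Then $F_1=0.18$ and $g^\flat=0.34$. The three terms of (\ref{sand}) are $2.38$, $2.94$ and $3.78$. Under weak feedback, about three fifths of the gain from pooling can be realized.

\section{Discussion}

We have asked how far the estimator of \cite{vm} can be improved when the known treatment probabilities change over time. The answer depends on what may react to the data. If the contexts are i.i.d.\ and the design does not react, pooling attains the average design bound. If the design may react, the best guarantee is $\kappa$ times that bound. If the contexts may react, inverse probability weights are minimax for every fixed batch schedule. In the last two cases the reaction can be arbitrarily weak, provided that the number of strata is large enough.

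The weights (\ref{logw}) improve the worst case but do not dominate $1/g_t$. For the constant design $g_t\equiv a$, they lose the full factor $\kappa$ asymptotically, while $1/g_t$ loses nothing. When the law of the design is approximately known, the weights of Section \ref{sec:batch} are the appropriate ones. For this reason it is useful to record how the probabilities were expected to evolve, in addition to their realized values.

Our lower bounds let the design follow side information whose law is not exactly known, as the model of \cite{vm} permits. Equivalently, the analyst knows the probabilities but not the exact rule that revised them. We have not determined the constant when that rule is a fully known function of past contexts, treatments and outcomes alone, or when the number of strata is small. In both cases Theorem \ref{th:log} still applies, and the exact constant may be lower. We have also treated a fixed treatment at a single time point. The mean under a changing estimate of the optimal rule, and interventions at several time points, lead to different allocation problems.

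\end{document}
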